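\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[margin=2.5cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\cone}{\mathcal C}
\newcommand{\sx}{\mathsf x}
\newcommand{\pp}{\mathsf p}
\newcommand{\qq}{\mathsf q}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Markov and semi-Markov regimes]{Telling Markov from Semi-Markov Regimes in the Presence of Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Whether the hidden volatility regime of an asset is Markov or semi-Markov has to be decided from discrete returns that also contain jumps. For binary regimes with light-tailed holding times we find, up to constant factors, the number of returns this decision requires. Let $\eps$ be the relative difference of the two variances, and let the holding times be of the order of $\ell$ sampling steps. For large $\ell$ the answer is $\ell(1+1/(\eps^2\ell))^\nu$, where $\nu$ is $2$ or $3$. For small $\ell$ it is $(\eps\ell)^{-2r}$, provided $\eps$ is not exponentially small in $1/\ell$. Both exponents are computed from the holding time distributions. We prove that $r$ is finite for every non-Markov model, and that no sampling step hides a failure of the Markov property completely. The rates are attained by a new statistic that needs neither jump removal nor simulation. Its level holds at every sample size for all two-state Markov switching L\'evy processes. For gamma holding times the exponent $2r$ changes from $8$ to $4$ at an explicit value of the shape parameter.
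\end{abstract}
\maketitle

\noindent{\bf Key words:} Regime switching models, Semi-Markov processes, Jump models, Sample complexity\\
{\bf AMSC:} 62M07, 62C20, 60K15, 91G70

\section{Introduction}

Two modifications of the Black--Scholes model are now standard. Merton \cite{Mer} added jumps to the price, and the work of Hamilton \cite{Ham} led to models whose coefficients follow a hidden Markov chain. The Markov assumption forces the length of a regime to be memoryless. Semi-Markov models drop this restriction. They have been fitted to economic and financial series \cite{BB,DM,MM}, and they lead to different option pricing equations \cite{GG}.

Das and Goswami \cite{DG} proposed to choose between the two kinds of switching by the durations of squeezes of a Bollinger band. Das, Goswami and Rajani \cite{DGR} extended the method to jump diffusions. They remove the jumps with a threshold and then compare, by simulation, three hypotheses: one regime, two Markov regimes, and two semi-Markov regimes. Their work leaves open whether the last two can always be separated from discrete returns, and how many returns are needed. The answer is not obvious. The regimes may be too similar to be located, several transitions may occur within one step, and a short spell of high volatility resembles a jump \cite{COP}.

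In this paper we answer both questions. The hypotheses can be separated at every sampling step. For each pair of holding time distributions we obtain matching upper and lower bounds on the sample size, for slow and for fast switching (Theorem \ref{main}). We also obtain the sample size needed to detect regimes at all, which can be far smaller.

Earlier optimality results concern other hypotheses. Carrasco, Hu and Ploberger \cite{CHP} give optimal tests of constant parameters against Markov switching in parametric models. A\"it-Sahalia, Fan and Jiang \cite{AFJ} test the Markov property of an observed process. Bajovi\'c et al.\ \cite{Baj} study error exponents for detecting a signal with random durations in noise. The closest work is that of Abraham, Gassiat and Naulet \cite{AGN}, who find the sample size for estimating a two-state hidden Markov model near independence. Their relative entropy bound compares two rapidly mixing two-state chains. We need one for general state spaces and arbitrary mixing times.

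Several of our tools have known sources. The principle that a weak signal is governed by the first moment that cannot be matched is familiar from multi-reference alignment \cite{BNR}; see \cite{ABBE} for dependent data. Low rank has been used to count hidden states in \cite{FR,Leh}. We combine it with reflection positivity \cite{OS} and with forward and backward martingales, in the manner of \cite{LZ}. The main new steps are a rigidity theorem for semi-Markov occupation times (Theorem \ref{rigid}), a rejection criterion that needs no mixing under the null hypothesis (Theorem \ref{level}), and an entropy bound with no logarithmic loss (Lemma \ref{KL}).

Section \ref{s2} contains the model and the main theorem. Section \ref{s3} studies the occupation times of the regimes. The statistic is constructed and analysed in Section \ref{s4}, and the lower bounds are proved in Section \ref{s5}. Section \ref{s6} computes the exponents for particular models, and Section \ref{s7} concludes.

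\section{Inference of regimes}\label{s2}

\subsection{Model hypothesis}
The sampling step is our unit of time. Let $F=(F_1,F_2)$ be two distributions on $(0,\infty)$ satisfying the following conditions.
\begin{itemize}
\item[(A1)] $1-F_i(y)=\exp(-\int_0^y\lambda_i)$, where the transition rate $\lambda_i\ge0$ is locally integrable and $\liminf_{y\to\infty}\lambda_i(y)>0$.
\item[(A2)] $F_1$ and $F_2$ are not both exponential.
\end{itemize}
Write $f_i$, $\hat f_i$ and $m_i$ for the density, Laplace transform and mean of $F_i$. Put $m=m_1+m_2$ and $p=m_1/m$. Let $(\xi_t)_{t\in\RR}$ be the stationary alternating renewal process with these holding times, equal to $1$ in regime 1 and to $0$ in regime 2. Put $\bar\xi=\xi-p$ and $\rho(t)=E\bar\xi_0\bar\xi_t$.

The pair $X_t=(\text{regime},\text{age})$ is a Markov process, with semigroup $P_t$ and stationary law $\pi$. By (A1) the time to the next entrance into regime 1 has an exponential tail, uniformly in the starting state. A regenerative process whose cycle length has a density and an exponential moment converges exponentially fast in total variation \cite[Section VII.2]{Asm}. Hence, with $\|\cdot\|$ the total variation norm,
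\begin{equation}\label{mix}
\sup_{\sx}\|P_t(\sx,\cdot)-\pi\|\le Ce^{-ct}.
\end{equation}

For a contrast $\eps>0$ and a time scale $\ell>0$, the normalized log price is
\begin{equation}\label{model}
Y_t=\beta\Theta_t+W_{\Theta_t}+J_t,\qquad \Theta_t=\int_0^t(1+\eps\xi_{u/\ell})\,du.
\end{equation}
Here $W$ is a Brownian motion, $J$ is a L\'evy process, and $\xi,W,J$ are independent. The binary regime model of \cite{DGR} takes this form when the log price is divided by the lower volatility per step. The drifts of the two regimes differ by $\beta\eps$, and the remaining drift is part of $J$. We observe $R_k=Y_k-Y_{k-1}$ for $k\le N$. We write
\[
\tau=\eps\ell,\qquad \gamma=\eps^2\ell,\qquad V_k=\Theta_k-\Theta_{k-1}=1+\tau\int_{(k-1)/\ell}^{k/\ell}\xi_u\,du .
\]

Fix $M\ge2$ and $\alpha\in(0,1/2)$. The pair $(\beta,J)$ is unknown, subject only to
\begin{equation}\label{nuis}
|\beta|\le M,\qquad |Ee^{\ii uJ_1}|\ge1/M\quad\text{for }|u|\le1 .
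\end{equation}
For instance, a compound Poisson process of intensity at most $1/3$ is allowed, with any drift and any jump distribution.

There are two null hypotheses. Under $\mathcal H_0$, $Y$ is an arbitrary L\'evy process. Under $\mathcal H_1$, $Y$ follows one of two arbitrary L\'evy processes according to the state of an independent stationary two-state Markov chain with arbitrary rates. Thus $\mathcal H_0\subset\mathcal H_1$.

\begin{Definition}
For $j=0,1$, let $N_j=N_j(F,\eps,\ell)$ be the least $N$ for which some test has level $\alpha$ on all of $\mathcal H_j$ and power at least $1-\alpha$ against \eqref{model} for all $(\beta,J)$ satisfying \eqref{nuis}.
\end{Definition}

Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $F,M,\alpha$ unless stated otherwise.

\subsection{Indices of the holding time distributions}
The equation
\begin{equation}\label{z}
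\hat f_1(z+s)\hat f_2(z)=1
\end{equation}
has a unique analytic solution $z(s)$ near $0$ with $z(0)=0$, and $z'(0)=-p$. Put
\[
x=z(s)+s,\qquad y=z(s),\qquad w=\hat f_1(x)=1/\hat f_2(y).
\]
In formulas with two variables, $x',y',w'$ denote the values at $s'$. The kernels
\begin{equation}\label{HK}
H(s,s')=\frac{(w-w')(s-s')}{(x-x')(y-y')},\qquad
K(s,s')=\frac{H(s,s')H(0,0)}{H(s,0)H(0,s')}-1=\sum_{i,j\ge1}K_{ij}s^is'^j
\end{equation}
are symmetric and analytic near the origin, and $H(0,0)=m$. The \emph{order} of a power series is the least total degree of its nonzero terms.

\begin{Definition}\label{ind}
The \emph{slow index} is $\nu=3$ if $\rho(t)=\rho(0)e^{-\lambda|t|}$ for some $\lambda$, and $\nu=2$ otherwise. The \emph{fast index} $r$ is the supremum of the order of $K(s,s')-a(s)a(s')$ over real power series $a$ with $a(0)=0$. The order of $K$ itself is denoted by $r_0$.
\end{Definition}

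\subsection{The required sample size}

\begin{Theorem}\label{main}
Assume (A1) and (A2). Then $2\le r_0\le r<\infty$, and there are $\ell_0,c_0>0$ such that the following hold for $0<\eps\le M$.
\begin{itemize}
\item[(i)] $N_0$ and $N_1$ are finite for every $\ell>0$.
\item[(ii)] If $\ell\ge\ell_0$, then
\[
N_0\asymp\ell\Big(1+\frac1{\eps^2\ell}\Big)^{2},\qquad N_1\asymp\ell\Big(1+\frac1{\eps^2\ell}\Big)^{\nu}.
\]
\item[(iii)] If $\ell\le\ell_0$ and $\eps\ge M^{-1}e^{-c_0/\ell}$, then
\[
N_0\asymp(\eps\ell)^{-2r_0},\qquad N_1\asymp(\eps\ell)^{-2r}.
\]
\item[(iv)] For $j=0,1$ there is a level $\alpha$ test of $\mathcal H_j$, depending only on $N$ and $\alpha$, which has power at least $1-\alpha$ in the ranges (ii) and (iii) whenever $N\ge CN_j\log\log(\ell+16)$.
\end{itemize}
\end{Theorem}

Since $M$ is arbitrary, for each fixed contrast the theorem gives $N_1\asymp\ell+\ell^{-2r}$ for all $\ell>0$. Part (ii) shows that a bounded number of regime cycles suffices exactly when $\eps^2\ell$ is bounded below. The proof occupies the next three sections.

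\section{Occupation times of the regimes}\label{s3}

\subsection{Long intervals}
The kernel $K$ measures the dependence between adjacent long intervals.

\begin{Lemma}\label{fact}
Assume (A1) and fix $n$. There is an analytic $B$ with $B(0)=1$ such that, uniformly for small complex $s_i$ and consecutive intervals $I_1,\dots,I_n$ of lengths $T_i\ge T$, as $T\to\infty$,
\[
\log E\exp\Big(-\sum_is_i\int_{I_i}\xi\Big)=\sum_{i}\big(T_iz(s_i)+\log B(s_i)\big)+\sum_{i<n}\log\big(1+K(s_i,s_{i+1})\big)+O(e^{-cT}).
\]
\end{Lemma}

\begin{proof}
Let $P^s_tf(\sx)=E_\sx[e^{-s\int_0^t\xi}f(X_t)]$ act on bounded measurable functions. The operator $P_1^s$ is analytic in $s$. By \eqref{mix}, $P_1^0$ has the simple eigenvalue $1$, and the rest of its spectrum lies in a smaller disc. For small $s$ this separation persists, with an analytic spectral projection $\Pi_s$ of rank one \cite[Chapter VII]{Kato}. The semigroup commutes with $\Pi_s$, so it acts on the range of $\Pi_s$ as $e^{tz(s)}$ for some analytic $z$ with $z(0)=0$. Therefore
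\[
P_t^s=e^{tz(s)}\big(\Pi_s+O(e^{-ct})\big).
\]
Put $Q(s,s')=\pi\Pi_s\Pi_{s'}1$ and $B(s)=Q(s,0)=Q(0,s)$. As the projections have rank one,
\[
\pi\Pi_{s_1}\cdots\Pi_{s_n}1=\prod_iB(s_i)\prod_{i<n}\frac{Q(s_i,s_{i+1})}{B(s_i)B(s_{i+1})}.
\]
It remains to identify $z$ and $Q$, and real arguments suffice for this.

Let $e_i(s)$ be the value of $\Pi_s1$ in regime $i$ at age zero. Condition $e^{-tz}P_t^s1$ on the first transition and let $t\to\infty$. The holding times have exponential moments, so dominated convergence gives $e_1=\hat f_1(z+s)e_2$ and $e_2=\hat f_2(z)e_1$. Hence \eqref{z} holds and $e_1=we_2$.

The sojourn covering time $0$ is in regime $i$, with age $a$ and remaining length $b$, with density $f_i(a+b)/m$. Given this sojourn, the future after it and the reversed past before it are independent, and each starts afresh in the other regime. Also
\[
\iint e^{-xa-x'b}f_i(a+b)\,da\,db=-\frac{\hat f_i(x)-\hat f_i(x')}{x-x'} .
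\]
Apply dominated convergence on the intervals $[-T,0]$ and $[0,T]$. This gives
\[
Q(s,s')=\frac{e_2(s)e_2(s')}m\Big(-\frac{w-w'}{x-x'}+\frac{w-w'}{y-y'}\Big)=\frac{e_2(s)e_2(s')}mH(s,s').
\]
Since $Q(0,0)=1$, we obtain $Q(s,s')/(B(s)B(s'))=1+K(s,s')$.
\end{proof}

For a Markov chain with rates $\lambda_1,\lambda_2$ we have $x=\lambda_1(1/w-1)$ and $y=\lambda_2(w-1)$. Substitution in \eqref{HK} gives
\begin{equation}\label{markov}
K(s,s')=\tilde a(s)\tilde a(s'),\qquad \tilde a=\sqrt{p(1-p)}\,\frac{1-w}{1-p+pw}.
\end{equation}
If $\lambda_1+\lambda_2=1$, then $\tilde a(s)=\sqrt{p(1-p)}\,(s+(2p-1)s^2+\cdots)$. Multiplying both rates by $c$ replaces $\tilde a(s)$ by $\tilde a(s/c)$.

\subsection{The fast index}
We now prove the converse of \eqref{markov}.

\begin{Theorem}\label{rigid}
Assume (A1). If $K(s,s')=a(s)a(s')$ for a real analytic $a$, possibly zero, then $F_1$ and $F_2$ are exponential.
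\end{Theorem}

\begin{proof}
Put $g=H(s,0)/\sqrt m$ and $h=ga$. Then $H=gg'+hh'$, that is,
\begin{equation}\label{id}
(w-w')(s-s')=(x-x')(y-y')(gg'+hh'),\qquad s=x-y .
\end{equation}

\emph{Step 1: $w,g,h$ are real rational functions of $(x,y)$.} Take distinct small real $s_1,s_2,s_3$. We have $H(\cdot,s_j)=(w-w_j)k_j$, where $k_j=(y-y_j)^{-1}-(x-x_j)^{-1}$. These three functions lie in the span of $g$ and $h$, so $\sum_jc_j(w-w_j)k_j=0$ for some real $c_j$, not all zero. Near $0$ the function $x$ increases and $y$ decreases, both with nonzero derivative. So $k_j$ has exactly one pole there, at $s_j$. Hence $\sum c_jk_j\not\equiv0$, and $w=\sum c_jw_jk_j/\sum c_jk_j$ lies in the field $\RR(x,y)$. Every $H(\cdot,s')$ with real $s'$ then lies in this field. So does $g$, and so does $h$ because $hh'=H(\cdot,s')-gg'$.

\emph{Step 2: $(x,y)$ lies on an algebraic curve on which $s$ has degree at most two.} Let $Z\subset\CC^2$ be the Zariski closure of the arc $(x(s),y(s))$. It is irreducible, since the arc is analytic. Let $Z_0$ be a nonempty Zariski open subset on which $w,g,h$ are regular and $g^2+h^2\neq0$. The identity \eqref{id} extends to $Z_0\times Z_0$, one variable at a time. Two distinct points of $Z_0$ with $s=s'$ have $x\ne x'$ and $y\neq y'$, so $gg'+hh'=0$. Pairwise orthogonal non-isotropic vectors are linearly independent, so $\CC^2$ holds at most two of them. Thus $s$ is at most two-to-one on $Z_0$. It follows that $Z$ is a curve, and that $\deg s\le2$ on its compact Riemann surface.

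\emph{Step 3: $y$ is a M\"obius function of $x$.} Two distinct points of $Z_0$ with $x=x'$ have $s\ne s'$, so $w=w'$ by \eqref{id}. Thus $w$ is constant on the generic fibre of $x$, and is therefore a rational function of $x$. So $\hat f_1$ is rational. By the same argument $\hat f_2$ is rational. Both vanish at infinity. Hence $w=0$ at each pole of $x$, and $w=\infty$ at each pole of $y$. These poles are therefore disjoint, and $\deg s=\deg x+\deg y$. By Step 2, $\deg x=\deg y=1$. So $y$ is a real decreasing M\"obius function of $x$, finite at $x=\infty$. We may write $y=y_\infty+1/(c(x+\lambda))$ with $c>0$ and $\lambda$ real. Then
\begin{equation}\label{H2}
H=-\frac{\hat f_1(x)-\hat f_1(x')}{x-x'}\,\big(1+c(x+\lambda)(x'+\lambda)\big).
\end{equation}

\emph{Step 4: positivity.} Now $g$ and $h$ are real rational functions of $x$. At $x'=\bar x$ we have $H=|g|^2+|h|^2\ge0$. By \eqref{H2}, $\operatorname{Im}\hat f_1\le0$ in the upper half plane. A real rational function with this property that vanishes at infinity has the form $\sum_{j=1}^db_j/(x+\mu_j)$, with $b_j>0$ and distinct real $\mu_j$. So \eqref{H2} is a positive combination of the kernels $\phi(x)\phi(x')$, where $\phi$ runs over $1/(x+\mu_j)$ and $(x+\lambda)/(x+\mu_j)$. These real functions span a space of dimension $d+1$, which is therefore the rank of $H$. The rank is at most two, so $d=1$ and $F_1$ is exponential. Finally $\hat f_2=1/w$ is a M\"obius function of $y$ vanishing at infinity, so $F_2$ is exponential.
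\end{proof}

For a matrix, $|\cdot|$ denotes the largest modulus of an entry, $\dist$ the corresponding distance, and $\sigma_1\ge\sigma_2$ the two largest singular values. Let $\cone=\{vv^\top:v\in\RR^D\}$, with $D$ given by the context.

\begin{Lemma}\label{far}
Under (A1) and (A2), $r$ is finite and is attained by a convergent series $a$. For fixed $D\ge r$ and small $\omega>0$, the matrix $\mathbf K(\omega)=(K_{ij}\omega^{i+j})_{i,j\le D}$ satisfies
\[
|\mathbf K(\omega)|\ge c\omega^{r_0},\qquad \dist(\mathbf K(\omega),\cone)\ge c\omega^r .
\]
\end{Lemma}

\begin{proof}
Theorem \ref{rigid} gives $r_0<\infty$. Suppose first that the only term of degree $r_0$ in $K$ is $K_{hh}(ss')^h$, with $K_{hh}>0$. Put $a(s)=\sum_iK_{ih}s^i/\sqrt{K_{hh}}$. The order $r_*$ of $K-a(s)a(s')$ is finite by Theorem \ref{rigid}. So $K_{ij}K_{hh}\neq K_{ih}K_{hj}$ for some $i+j=r_*$. For $D\ge r_*$ this gives a minor of $\mathbf K(\omega)$ of size $\asymp\omega^{2h+r_*}$. Every $2\times2$ minor is at most $\sigma_1\sigma_2$, and $\sigma_1=O(\omega^{2h})$. Hence $\sigma_2\ge c\omega^{r_*}$.

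In all other cases put $a=0$ and $r_*=r_0$. Then $\omega^{-r_0}\mathbf K(\omega)$ tends to a nonzero matrix supported on $i+j=r_0$. Such a matrix is in $\cone$ only if it consists of one positive diagonal entry, which we have excluded.

In both cases $\dist(\mathbf K(\omega),\cone)\ge c\omega^{r_*}$. Any series $a$ that achieves order $j$ makes this distance $O(\omega^j)$. So $r=r_*$. The bound on $|\mathbf K(\omega)|$ follows from the definition of $r_0$.
\end{proof}

\subsection{The slow index}
Let $\hat u_i=\hat f_i/(1-\hat f_i)$, the transform of the renewal density of $F_i$.

\begin{Lemma}\label{slowind}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] $\nu=3$ if and only if $\hat u_1(x)+\hat u_2(x)=\lambda/x$ for some $\lambda$, that is, the two renewal densities have a constant sum.
\item[(b)] Put $\zeta=\bar\xi_{-u}$ if $\nu=2$, and $\zeta=\bar\xi_{-u}\bar\xi_0$ if $\nu=3$. For some $u,v>0$,
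\begin{equation}\label{det}
\det\begin{pmatrix}E\bar\xi_0\bar\xi_0&E\bar\xi_0\bar\xi_v\\E\zeta\bar\xi_0&E\zeta\bar\xi_v\end{pmatrix}\neq0 .
\end{equation}
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $q(t)$ be the probability of being in regime 2 at time $t$ after entering it. Then $\hat q=(1-\hat f_2)/(x(1-\hat f_1\hat f_2))$. The function $\rho(0)-\rho(t)=P(\xi_0=1,\xi_t=0)$ has transform
\[
\frac{(1-\hat f_1)\hat q}{mx}=\frac1{mx^2(1+\hat u_1+\hat u_2)} .
\]
Since $\rho(\infty)=0$, we have $\nu=3$ exactly when this is a multiple of $1/(x(x+\lambda))$. As $\hat u_i(\infty)=0$, the claim follows.

(b) Suppose that all the determinants vanish. If $\nu=2$, then $\rho(0)\rho(u+v)=\rho(u)\rho(v)$. So the continuous function $\rho$ is exponential, a contradiction.

If $\nu=3$, then $\bar\xi_v-e^{-\lambda v}\bar\xi_0$ is orthogonal to $1$, $\bar\xi_0$, $\bar\xi_{-u}$ and $\bar\xi_{-u}\bar\xi_0$. These span all functions of $(\xi_{-u},\xi_0)$. Hence $\xi_{-u}$ and $\xi_v$ are independent given $\xi_0$. So $P(\xi_{-u}=0,\xi_0=1,\xi_v=0)$ is a function of $u$ times a function of $v$. Its double Laplace transform is
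\[
\frac{\hat q(x)\hat q(x')}m\iint e^{-xa-x'b}f_1(a+b)\,da\,db .
\]
Therefore the age and the remaining length of the sojourn are independent given $\xi_0=1$. Their joint tail is $G(a+b)$, where $G(a)=m_1^{-1}\int_a^\infty(1-F_1)$. Thus $G(a+b)=G(a)G(b)$, and $F_1$ is exponential. By symmetry so is $F_2$, contrary to (A2).
\end{proof}

\section{A discriminating statistic}\label{s4}

\subsection{Construction of the statistic}
Fix a block length $b$ and a measurable map $g:\RR^b\to[-1,1]^D$. Put $n=\lfloor N/2b\rfloor$ and $t_i=(2i-1)b$. We read the returns outwards from $t_i$ in both directions:
\[
G_i^+=g(R_{t_i+1},\dots,R_{t_i+b}),\qquad G_i^-=g(R_{t_i},\dots,R_{t_i-b+1}).
\]

\begin{Definition}[Mirror covariance]
With $\langle\cdot\rangle$ denoting the average over $i\le n$, set
\[
\hat\Sigma=\langle G^-G^{+\top}\rangle-\langle G^-\rangle\langle G^+\rangle^\top,\qquad \mathbf T_0=|\hat\Sigma|,\qquad \mathbf T_1=\dist(\hat\Sigma,\cone).
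\]
\end{Definition}

\subsection{Rejection criterion}

\begin{Theorem}\label{level}
For $j=0,1$, every law in $\mathcal H_j$, every $g$ and every $n\ge1$,
\[
P\Big(\mathbf T_j>4\sqrt{2\log(8D^2/\alpha)/n}\Big)\le\alpha .
\]
\end{Theorem}

\begin{proof}
Let $h_i$ be the mean of $G_i^+$ given the chain and the increments of $Y$ up to time $t_i$. It is a fixed function of the state at $t_i$. A stationary two-state chain is reversible. Given the chain, the returns are independent, and their laws depend only on the occupation times. So $h_i$ is also the mean of $G_i^-$ given the chain and the increments from $t_i$ onwards. Write
\[
G_i^-G_i^{+\top}-h_ih_i^\top=G_i^-(G_i^+-h_i)^\top+(G_i^--h_i)h_i^\top .
\]
The first term on the right, and $G_i^+-h_i$, are martingale differences. The second term, and $G_i^--h_i$, are martingale differences in reversed time. Each coordinate has a conditional range of length at most $2$. By the Azuma--Hoeffding inequality, all $2D^2+2D$ averages are at most $\delta$ in modulus, except with probability $8D^2e^{-n\delta^2/2}$. In that case $\hat\Sigma$ is within $4\delta$ of the empirical covariance matrix of the $h_i$. This matrix lies in $\cone$, because $h_i$ takes at most two values. Under $\mathcal H_0$ it is zero.
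\end{proof}

We reject when this threshold is exceeded. Under \eqref{model}, let $\Sigma=\operatorname{Cov}(G_1^-,G_1^+)$, $d_0=|\Sigma|$ and $d_1=\dist(\Sigma,\cone)$. If $b\ge c\ell$ and $D\le C$, then \eqref{mix} gives $E|\hat\Sigma-\Sigma|^2\le C/n$. By Chebyshev's inequality, the test at any level $\alpha'\le\alpha$ has power at least $1-\alpha$ as soon as
\begin{equation}\label{power}
N\ge Cb\,d_j^{-2}\log(1/\alpha').
\end{equation}
It remains to choose $g$.

\subsection{Power for slow switching}\label{upslow}
The moments of $\xi$ are continuous in time. So \eqref{det} remains true when the occurrences of time $0$ are moved to distinct nearby times, negative in the row variables $(\bar\xi_0,\zeta)$ and positive in the column variables $(\bar\xi_0,\bar\xi_v)$. Fix such times.

Let $h>0$ be a small constant and let $\ell\ge\ell_0:=1/h$. Choose integer powers of two
\[
b_0\in[h\ell/2,h\ell],\qquad t\in[\tfrac12,1]\cdot\min(\ell^{-1/2},\tau^{-1}).
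\]
Cut the returns on each side of the mirror point, taken as time $0$, into $A$ pieces of length $b_0$. Take $A=A(h)$ so large that the pieces cover the chosen times, on the time scale of $\xi$. For small $h$ these times lie in distinct pieces. For $\chi\in\{\cos,\sin\}$ put
\[
U_j=\exp\Big(\ii t\sum_{k\in\text{piece }j}\chi(R_k)\Big).
\]
Let $b=Ab_0$. Let $g$ list the real and imaginary parts of all $U_j$ and $U_jU_{j'}$, $j<j'$, in one block, for both choices of $\chi$.

Let $R^v$ have the law of a return given $V_k=1+v$. Put $\mu(v)=E\chi(R^v)-E\chi(R^0)$. This is the real or imaginary part of $Ee^{\ii J_1}e^{-\theta}(e^{-\theta v}-1)$, where $\theta=\frac12-\ii\beta$. By \eqref{nuis}, one choice of $\chi$ has $|\mu(\eps)|\asymp\eps$, and we analyse that choice. Set
\[
\kappa=tb_0\mu(\eps),\qquad\text{so that}\qquad|\kappa|\asymp h\min(\sqrt\gamma,1).
\]
Let $\psi(v)=Ee^{\ii t\chi(R^v)}$. The laws of $R^v$ and $R^0$ are $O(v)$ apart in total variation. Hence
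\[
\log(\psi(v)/\psi(0))=\ii t\mu(v)+O(t^2v),\qquad \mu(v)=O(v).
\]
Also $|\psi(0)|^{b_0}\ge(1-t^2/2)^{b_0}\ge1/2$. The returns are independent given $\xi$, so
\[
E[U_j\mid\xi]=\psi(0)^{b_0}(1+\ii\kappa Z_j),\qquad|Z_j|\le C .
\]
If piece $j$ contains no transition, then $Z_j=\xi_u+O(t+|\kappa|)$ for each time $u$ in it. A transition has probability $O(h)$. Thus $E|Z_j-\xi_u|\le C\sqrt h$, with $C$ independent of $h$. For $e=2$ or $3$ distinct pieces $j_1,\dots,j_e$ containing times $u_1,\dots,u_e$, it follows that
\[
E\prod_{i\le e}(U_{j_i}-EU_{j_i})=\big(\ii\kappa\psi(0)^{b_0}\big)^e\Big(E\prod_{i\le e}\bar\xi_{u_i}+O(\sqrt h)\Big).
\]

In \eqref{det} replace each $\bar\xi_u$ by the centred $U_j$ of its piece, and fix $h$ small. The new determinant has modulus at least $c|\kappa|^{2+\nu}$, and the first entry has modulus at least $c\kappa^2$. The new matrix equals $L_1\Sigma L_2^\top$ for bounded complex matrices $L_1,L_2$. So $\sigma_1(\Sigma)\sigma_2(\Sigma)\ge c|\kappa|^{2+\nu}$. The conditional mean of $g$ given $\xi$ varies by $O(|\kappa|)$, so $\sigma_1(\Sigma)\le C\kappa^2$. We conclude that
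\[
d_0\ge c\kappa^2,\qquad d_1\ge c|\kappa|^\nu .
\]
As $b\asymp\ell$, \eqref{power} gives the upper bounds in Theorem \ref{main}(ii).

\subsection{Power for fast and intermediate switching}\label{upfast}
Fix $D\ge r$, an integer $j\ge0$ and $u=2^{-j}/D$. Let $g$ list the real and imaginary parts of
\[
U_a=\exp\big(\ii ua(R_1+\dots+R_b)\big),\qquad a=1,\dots,D .
\]
With $\theta_a=(ua)^2/2-\ii\beta ua$ we have
\[
E[U_a\mid\xi]=\big(e^{-\theta_a}Ee^{\ii uaJ_1}\big)^b\exp\Big(-\tau\theta_a\int_0^{b/\ell}\xi\Big).
\]
Suppose that $\omega=\tau|\theta_1|$ is small and $b/\ell$ is large. Lemma \ref{fact} gives $|EU_a|\ge c^b$. It also gives, for the copies $U^\mp$ on the two sides of the mirror point,
\begin{equation}\label{UU}
\frac{E\,U_a^-U_{a'}^+}{EU_a\,EU_{a'}}-1=K(\tau\theta_a,\tau\theta_{a'})+O(e^{-cb/\ell}).
\end{equation}
The same holds when either $U$, together with its $\theta$, is conjugated.

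The points $\theta_a/|\theta_1|$ have the form $\lambda a^2-\ii\lambda'a$ with $\lambda^2+\lambda'^2=1$. They are bounded, and at distance at least $1$ from each other and from zero. So the matrix $\mathcal V=((\theta_a/|\theta_1|)^i)_{a,i\le D}$ has a bounded inverse. The real part of $\mathcal V^{-1}(U_a/EU_a)_a$ equals $Lg$ for a real matrix $L$ with $|L|\le C^b$. Expanding $K$ in \eqref{UU} and in its conjugated versions, we obtain
\[
L\Sigma L^\top=\mathbf K(\omega)+O(\omega^{D+2}+e^{-cb/\ell}).
\]
Now $L\cone L^\top\subset\cone$. By Lemma \ref{far}, whenever $e^{-cb/\ell}$ is a sufficiently small multiple of $\omega^r$,
\begin{equation}\label{dfast}
d_0\ge C^{-b}\omega^{r_0},\qquad d_1\ge C^{-b}\omega^r .
\end{equation}

For small $\ell$ take $j=0$ and $b=1$, so that $\omega\asymp\tau$. Choose $c_0$ so small that, in the range of Theorem \ref{main}(iii), every error term from Lemma \ref{fact} used in this paper satisfies
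\begin{equation}\label{c0}
e^{-c/\ell}=O(\tau^{r+1}).
\end{equation}
Then \eqref{power} and \eqref{dfast} give the upper bounds in (iii) for small $\ell$.

If $(\eps,\ell)$ ranges over a compact subset of $(0,M]\times(0,\infty)$, first take $j$ so large that $\omega$ is small. It is also bounded below, since $|\theta_1|\ge u^2/2$. Then take $b$ large. By \eqref{dfast}, $N_0$ and $N_1$ are bounded on the compact set. This proves (i). Since $N_j\ge1$, it also proves (iii) for $\ell$ bounded away from zero.

\subsection{A single test}
The maps $g$ of Subsections \ref{upslow} and \ref{upfast} form two families, with parameters $(b_0,t,A)$ and $(b,u,D)$. Index each family by triples $(i,j,k)$ of positive integers, taking $(b_0,t,A)=(2^{i-1},2^{-j},k)$ and $(b,u,D)=(i,2^{1-j}/k,k)$. Apply each test with $2b\le N$ at level $\alpha/(9(ijk)^2)$, and reject if any of them rejects. The total level is at most $2(\pi^2/6)^3\alpha/9<\alpha$. The indices used above are $O(\log(\ell+16))$. So \eqref{power} proves (iv), once the lower bounds below are established.

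\section{Lower bounds}\label{s5}

If the law of $(R_1,\dots,R_N)$ under some alternative is sufficiently close in total variation to a mixture of laws in $\mathcal H_j$, then $N<N_j$. We construct such laws for any fixed $|\beta|\le M$. Let $\phi_v$ be the normal density with mean $\beta v$ and variance $v$.

\subsection{Relative entropy and cumulants}
Call a stationary sequence $(X_k,V_k)$ a \emph{$b$-mixing chain} if the law of $(X_k,V_k)$ given the past depends only on $X_{k-1}$, and the $b$-step law of $X$ from every state is within $1/8$ of the stationary law in the norm $\|\cdot\|$. Its \emph{observations} are conditionally independent with densities $\phi_{V_k}$.

\begin{Lemma}\label{KL}
Fix an integer $d\ge1$. Let two $b$-mixing chains have $V_k,\tilde V_k\in[v-\eta,v+\eta]$, where $1\le v\le M+2$ and $\Gamma=b\eta^2$ is sufficiently small. Put $L=\lceil4d\log(1/\Gamma)\rceil$ and $n=2Lb$. Suppose that for each $j\le d$ the arrays of joint cumulants of order $j$ of $(V_k)_{k\le n}$ and $(\tilde V_k)_{k\le n}$ differ by at most $\delta\sqrt n$ in Euclidean norm. Then the relative entropy between the laws of $N$ observations is at most
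\[
C(N+n)(\delta^2+\Gamma^d/b).
\]
The constants depend only on $d$ and $M$.
\end{Lemma}

\begin{proof}
By a \emph{mixture} of length $j$ we mean an average of products $\prod_{k\le j}\phi_{v_k}$ with $|v_k-v|\le\eta$. Any two mixtures satisfy
\begin{equation}\label{chi}
\int\pp^2/\qq\le e^{Cj\eta^2}.
\end{equation}
This is a direct computation for products, and it extends to mixtures by joint convexity.

\emph{Step 1: the first $n$ observations.} Let $\pp,\qq$ be their densities and $\mathcal D$ their relative entropy. Define $v_*$ by $1/v_*=E(1/\tilde V_1)$. We have $\log\phi_v(y)=\beta y-y^2/(2v)$ plus a smooth function of $1/v$. Jensen's inequality therefore gives $\qq\ge e^{-Cn\eta^2}\phi_{v_*}^{\otimes n}$. Here $n\eta^2=O(\Gamma\log(1/\Gamma))$ is small. So
\[
\mathcal D\le\int\frac{(\pp-\qq)^2}{\qq}\le C\int\frac{(\pp-\qq)^2}{\phi_{v_*}^{\otimes n}} .
\]
The map $a\mapsto\phi_{v_*+a}/\phi_{v_*}=\sum_ia^ih_i$ is analytic near $0$ with values in $L^2(\phi_{v_*})$. We have $h_0=1$, and for $i\ge1$ the function $h_i$ has mean zero and norm at most $C^i$. Thus, summing over multi-indices,
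\[
\frac{\pp-\qq}{\phi_{v_*}^{\otimes n}}=\sum_{\mathbf i}\big(E(V-v_*)^{\mathbf i}-E(\tilde V-v_*)^{\mathbf i}\big)\,h_{i_1}\otimes\dots\otimes h_{i_n}.
\]
Terms with different supports are orthogonal. At most $2^j$ multi-indices of degree $j$ share a support. So the part of degree $j$ has norm at most $C^j\Delta_j$, where $\Delta_j$ is the Euclidean distance between the $j$th moment arrays of $V-v_*$ and $\tilde V-v_*$.

Always $\Delta_j\le2(2\eta\sqrt n)^j$. For $j\le d$, a moment array is a finite sum of tensor products of cumulant arrays. A cumulant array of order $i\le d$ has norm at most $C(\eta\sqrt n)^i\le C$. Hence $\Delta_j\le C\delta\sqrt n$ for $j\le d$. Summing over $j$,
\begin{equation}\label{D}
\mathcal D\le C\big(n\delta^2+(n\eta^2)^{d+1}\big)\le C(n\delta^2+\Gamma^d).
\end{equation}

\emph{Step 2: the filters forget.} Group the observations in blocks of length $b$. For either chain and a block $y$, put
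\[
\mathsf M_y(\sx,\cdot)=E_\sx\Big[\prod_{k\le b}\phi_{V_k}(y_k);\,X_b\in\cdot\Big].
\]
A prior $\mu$ is updated to $\mu_1=\mu\mathsf M_y/\mu\mathsf M_y1$. For a second prior $\mu'$ we have $\|\mu_1-\mu_1'\|\le2\|(\mu-\mu')\mathsf M_y\|/\mu\mathsf M_y1$. If the chain starts from $\mu$, the block has density $\mu\mathsf M_y1$. Therefore
\[
E_\mu\|\mu_1-\mu_1'\|\le2\int\|(\mu-\mu')\mathsf M_y\|\,dy\le2\big(\tfrac18+C\sqrt\Gamma\big)\|\mu-\mu'\|\le\tfrac12\|\mu-\mu'\| .
\]
For the middle inequality, replace $\prod\phi_{V_k}$ by $\phi_v^{\otimes b}$, at an $L^1$ cost of $C\sqrt\Gamma$ by \eqref{chi}, and use $b$-mixing. After $i$ blocks, $E_\mu\|\mu_i-\mu_i'\|\le2^{1-i}$. If the data come instead from an arbitrary mixture, then Cauchy--Schwarz and \eqref{chi} give
\begin{equation}\label{forget}
E\|\mu_i-\mu_i'\|\le(e^{Ci\Gamma}\,2^{2-i})^{1/2}\le2e^{-i/4}.
\end{equation}

\emph{Step 3: the chain rule.} Let $\pp_\mu$ be the density of one block under the prior $\mu$. We have $|\pp_\mu-\pp_{\mu'}|\le\|\mu-\mu'\|\,\qq'$ for a mixture $\qq'$. For any mixture $\pp'$, Cauchy--Schwarz and \eqref{chi} give
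\begin{equation}\label{lip}
\int\pp'\Big|\log\frac{\pp_\mu}{\pp_{\mu'}}\Big|\le\|\mu-\mu'\|\int\pp'\qq'\Big(\frac1{\pp_\mu}+\frac1{\pp_{\mu'}}\Big)\le C\|\mu-\mu'\| .
\end{equation}
Let $I_j\ge0$ be the expected conditional relative entropy of a block given the $j$ preceding blocks. For $j\ge i$, condition on the oldest $j-i$ blocks. The later data then have a mixture law. Applying \eqref{forget} and \eqref{lip} to the filters of both chains gives $|I_j-I_i|\le Ce^{-i/4}$.

Since $\sum_{i<2L}I_i=\mathcal D$, some $i\in[L,2L)$ has $I_i\le\mathcal D/L$. So $I_j\le\mathcal D/L+C\Gamma^d$ for all $j\ge2L$. The relative entropy of $N$ observations is therefore at most $\mathcal D+\lceil N/b\rceil(\mathcal D/L+C\Gamma^d)$. Now use \eqref{D}.
\end{proof}

\subsection{Slow switching}
Take $J=0$. A transition occurs in $[0,N]$ with probability at most $2N/(m\ell)$. So the law of the data is within $CN/\ell$ of $p\,\phi_{1+\eps}^{\otimes N}+(1-p)\phi_1^{\otimes N}$, a mixture of laws in $\mathcal H_0$. This gives $N_1\ge N_0\ge c\ell$, and settles the case where $\gamma$ is bounded below.

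Let $\gamma$ be small. For $d=2$, compare $V_k$ with the constant $\tilde V_k=1+\eps p$. For $d=3$, which we use only when $\nu=3$, replace $\xi$ by the Markov chain with mean $p$ and covariance $\rho$. In each case the cumulants of order below $d$ agree.

Cumulants of orders two and three are central moments. Among at most three times, the largest gap isolates one centred factor. So by \eqref{mix}, in both models, the cumulant of order $d$ at $k_1,\dots,k_d$ is
\[
O\big(\eps^de^{-c(\max k_i-\min k_i)/\ell}\big).
\]
The sum of the squares over $[1,n]^d$ is $O(n\eps^{2d}\ell^{d-1})$. Lemma \ref{KL} applies with $\eta=\eps$, $b=\lceil C\ell\rceil$ and $\delta^2=C\gamma^d/\ell$. The relative entropy is at most
\[
C\gamma^d\big(N/\ell+\log(1/\gamma)\big).
\]
This is small for $N\le c\ell\gamma^{-d}$. Pinsker's inequality gives $N_1\ge N_0\ge c\ell\gamma^{-2}$, and $N_1\ge c\ell\gamma^{-3}$ if $\nu=3$. This completes (ii).

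\subsection{Fast switching}\label{lowfast}
Let $\ell$ be small, assume \eqref{c0}, and put $d=3r$. We construct a Markov model $\beta\tilde\Theta+W_{\tilde\Theta}$ whose clock increments $\tilde V_k$ imitate the $V_k$.

\emph{Step 1: matching adjacent steps.} Let $a$ be as in Lemma \ref{far}. Take a stationary Markov chain $\tilde\xi$, with $\tilde a$ as in \eqref{markov}. The function $\tilde a$ is locally invertible. By Vandermonde interpolation there is a function
\[
q(s)=b_0s+\sum_{j=1}^rb_j(1-e^{-js})\qquad\text{with}\qquad \tilde a(q(s))=a(s)+O(s^{r-1})
\]
and real $b_j$. If $a=0$ we take $q=0$. Then
\begin{equation}\label{match}
K(s,s')-\tilde a(q(s))\,\tilde a(q(s'))\quad\text{has order at least }r .
\end{equation}
Separate the positive and negative $b_j$ to write $q=q_1-q_2$. Each $q_i$ is the Laplace exponent of a subordinator. Multiplying the rates of $\tilde\xi$ by a constant multiplies $q$ by that constant. So we may assume $q_i'(0)\le1/(2M)$.

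While $\tilde\xi_{t/\ell}$ is in regime $i$, let $\tilde\Theta$ run as the subordinator with Laplace exponent $v_0\theta+q_i(\tau\theta)/\ell$. Choose $v_0$ so that $E\tilde V_k=EV_k$. Then $v_0\ge1/2$, and the model belongs to $\mathcal H_1$. Moreover
\[
Ee^{-\sum\theta_k\tilde V_k}=e^{-\sum(v_0\theta_k+q_2(\tau\theta_k)/\ell)}\,E\exp\Big(-\sum_kq(\tau\theta_k)\int_{(k-1)/\ell}^{k/\ell}\tilde\xi\Big).
\]
Apply Lemma \ref{fact} to both models, with at most $d$ nonzero $\theta_k$ and with $s=0$ on the gaps between the corresponding steps. By Cauchy's estimates, \eqref{match} and \eqref{c0}, the cumulants of order at most $d$ have the following properties.
\begin{itemize}
\item[(a)] Those involving exactly two steps, which are adjacent, differ by $O(\tau^r)$ between the models.
\item[(b)] All others involving more than one step are $O(\tau^{r+1})$.
\item[(c)] Those of order $j\ge2$ of a single step are $O(\tau^j/\ell)$, and hence $O(\tau^{j/2})$.
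\end{itemize}

\emph{Step 2: matching single steps with jumps.} Let $\kappa_j$ be the $j$th cumulant of $\tilde V_1$ minus that of $V_1$, so $\kappa_1=0$. By (c) and Vandermonde interpolation, there is a signed measure $\Lambda$ on $\{\sqrt\tau,2\sqrt\tau,\dots,d\sqrt\tau\}$ with moments $\kappa_1,\dots,\kappa_d$ and $\|\Lambda\|\le C$. Add to $\Theta$ and $\tilde\Theta$ independent compound Poisson processes with L\'evy measures $\Lambda^+$ and $\Lambda^-$ respectively. The cumulants of a single step now agree up to order $d$, and the other cumulants are unchanged.

The second model is still in $\mathcal H_1$. The first is \eqref{model} with a compound Poisson process $J$ whose jumps are mixtures of normals. Since $\operatorname{Var}J_1=O(\sqrt\tau)$, it satisfies \eqref{nuis}.

\emph{Step 3: truncation.} Keep the notation $V_k,\tilde V_k$ for the new increments, and let $v$ be their common mean. Lemma \ref{fact} at $\theta=\pm\tau^{-1/2}$, together with $\|\Lambda\|\le C$, gives
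\[
\log Ee^{\pm(V_1-v)/\sqrt\tau}\le C\tau/\ell+C\le C,
\]
and likewise for $\tilde V_1$. Clip both sequences to $[v-\eta,v+\eta]$, where $\eta=\tau^{1/3}$. Each term is changed with probability at most $C\exp(-\tau^{-1/6})$. So the cumulants of order at most $d$ change by $O(\tau^{r+1})$. For $N\le\tau^{-2r}$ the laws of the observations change by $o(1)$ as $\tau\to0$.

For small $\ell$ both clipped chains are $1$-mixing. In Lemma \ref{KL} we have $\Gamma^d=\tau^{2r}$ and $n=O(\log(1/\tau))$. There are $O(n)$ cumulants of type (a) and $O(n^d)$ others, so we may take $\delta=C\tau^r$. The relative entropy is at most $C(N+n)\tau^{2r}$. Pinsker's inequality gives $N_1\ge c\tau^{-2r}$.

The same construction with $a=0$, $q=0$ and $r_0$ in place of $r$ produces a law in $\mathcal H_0$. It gives $N_0\ge c\tau^{-2r_0}$. This completes the proof of Theorem \ref{main}.\qed

\begin{Remark}
The lower bounds in (ii) use no jumps. Those in (iii) need only jumps that do not depend on the regime, as in \cite{DGR}, whenever $r\le4$. Indeed, in the proof of Lemma \ref{far} either $a=0$, or else $K_{11}>0$ and $r=4$. In the second case write $a=a_1s+a_2s^2+\cdots$, and choose the mean $\tilde p$ of $\tilde\xi$ so that $(2\tilde p-1)/\sqrt{\tilde p(1-\tilde p)}=a_2/a_1^2$. Then $q$ can be taken linear.
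\end{Remark}

\begin{Remark}
Unknown jumps have a cost that no method of jump removal can avoid. Let $\beta=0$ and $J=0$, and let $\ell$ be small in the range (iii). Since $z''(0)>0$, Lemma \ref{fact} gives $|Ee^{\ii R_1}|-|Ee^{\ii R_1/2}|^4\asymp\eps^2\ell$. This difference is zero for normal returns. So if jumps are known to be absent, $O(\eps^{-4}\ell^{-2})$ returns detect the regimes. By (iii), at least $c\eps^{-4}\ell^{-4}$ are needed otherwise.
\end{Remark}

\section{Particular holding time distributions}\label{s6}

\subsection{Gamma holding times}
The semi-Markov models fitted in \cite{DGR} have gamma holding times with a common shape.

\begin{Theorem}
Let $F_1,F_2$ be gamma distributions with common shape $k\neq1$. Then $\nu=2$, and
\[
r=\begin{cases}2&\text{if }k^2>1+12p(1-p),\\3&\text{if }k^2=1+12p(1-p)\text{ and }p\ne1/2,\\4&\text{otherwise.}\end{cases}
\]
Moreover $r_0=2$ unless $k^2=1+12p(1-p)$.
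\end{Theorem}

\begin{proof}
The constant term of $\hat u_1+\hat u_2$ at $x=0$ is $1/k-1\ne0$. So $\nu=2$ by Lemma \ref{slowind}.

Let $\vartheta_1,\vartheta_2$ be the scale parameters. Equation \eqref{z} is solved by $1+\vartheta_1x=e^\varphi$ and $1+\vartheta_2y=e^{-\varphi}$, with $w=e^{-k\varphi}$. The indices $r_0,r$ do not change if $\varphi$ replaces $s$ as the local coordinate. Up to factors depending on one variable,
\[
H=\frac{\sinh(k(\varphi-\varphi')/2)}{\sinh((\varphi-\varphi')/2)}\,\big(p+(1-p)e^{\varphi+\varphi'}\big).
\]
Put $v=p(1-p)$ and $u=(k^2-1)/12$. In $\log H$ the coefficients of $\varphi\varphi'$, $\varphi\varphi'^2$ and $\varphi^2\varphi'^2$ are $v-u$, $v(2p-1)/2$ and $v(1-6v)/4-(k^4-1)/480$. Exponentiating the mixed terms gives, in this coordinate,
\[
K_{11}=v-u,\qquad K_{12}=\frac{v(2p-1)}2,\qquad K_{22}=\frac v4-v^2-uv+\frac{u^2}5-\frac u{20},
\]
and hence
\[
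K_{11}K_{22}-K_{12}^2=\frac{u(4u-1)(6v-u)}{20}.
\]
Now follow the proof of Lemma \ref{far}. If $u>v$, then $K_{11}<0$ and $r=2$. If $u<v$, then $K_{11}>0$, and the minor is nonzero because $0\ne u<v\le1/4$. So $r=4$. If $u=v$ and $p\ne1/2$, then $r=r_0=3$. If $u=v=1/4$, then $K_{11}=K_{12}=0$ and $K_{22}=-1/16$, so $r=r_0=4$.
\end{proof}

The shapes $k=2,\dots,15$ with $p=0.15$ or $0.85$, used in \cite{DGR}, have $\nu=r=2$. For them the Markov hypothesis is, up to constants, no harder to reject than the single regime. For any shape below one the picture under fast switching is different. The regimes are detected with about $(\eps\ell)^{-4}$ returns, but they pass for Markov regimes until about $(\eps\ell)^{-8}$.

\subsection{Harder alternatives}
The value $\nu=3$ occurs. Take
\[
\hat f_1(x)=\frac1{(1+x)^2},\qquad \hat f_2(x)=\frac{1+x}{1+3x+x^2}.
\]
The first is a gamma law. The second is a mixture of two exponentials, since its zero lies between its poles. Here $\hat u_1+\hat u_2=1/x$. When $\ell\ge\ell_0$ and $\eps^2\ell\le1$, this model has $N_0\asymp\eps^{-4}\ell^{-1}$ and $N_1\asymp\eps^{-6}\ell^{-2}$.

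The fast index is unbounded. The terms of $K$ up to a given degree depend on only finitely many moments of $F$. Take $f_2(t)=e^{-t}$ and $f_1(t)=e^{-t}+h(t)$, where $h\ne0$ is small, continuous, supported in $[1,2]$ and orthogonal to all polynomials up to a large degree. By \eqref{markov}, $r$ is then as large as we wish.

\section{Conclusion}\label{s7}

Under (A1), discrete returns can always separate semi-Markov from Markov switching between two volatility regimes, even with unknown jumps. The sample size is governed by two integers computed from the holding time distributions. The mirror covariance attains it up to constants, and it loses at most a factor of order $\log\log(\ell+16)$ when nothing about the alternative is known.

Some questions remain. When $\ell<\ell_0$ and $\eps<M^{-1}e^{-c_0/\ell}$, we have proved only that the sample size is finite. The threshold in Theorem \ref{level} is conservative, and we have not studied its numerical performance. Heavy-tailed holding times are excluded by (A1). Finally, a Markov chain with three or more states need not be reversible, so the ternary models proposed in \cite{DGR} require a substitute for the positivity used here.

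\end{document}
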